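# Lower semicontinuity of the feasible set mapping of linear incentive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated equilibria, Bayes correlated equilibria, communication equilibria and incentive compatible mechanisms of a finite game are the solutions of linear systems that are consistent for all payoffs, but often have no Slater point. For a class of finite systems containing all of these, we characterize the lower semicontinuity of the feasible set mapping when every payoff entry may be perturbed. The criterion is an equality between two dimensions, and it implies Lipschitz continuity on a whole neighborhood. We make it explicit for Bayes correlated equilibria, and for principal–agent problems with hidden types, hidden actions and at least three decisions. In the latter case it reduces to strict incentive compatibility, which is therefore attainable for almost all payoffs.

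**Mathematics Subject Classification:** *Primary*: 49K40, 90C31; *Secondary*: 15A39, 91A27, 91B03.

**Key words:** Stability, feasible set mapping, incentive constraints, correlated equilibrium, dual reduction

## 1 Introduction

We study finite linear systems of the following kind. Let $P\subset\mathbb R^n$ be a nonempty polytope lying in a hyperplane $\{x: e'x=1\}$, and let $X=\operatorname{span}P$. The points of $P$ are the *plans* of a mediator. A finite index set $T$ is partitioned into $T_1,\dots,T_m$, and each $t\in T_i$ labels a *deviation* of agent $i$, which is a linear map $K_t:X\to X$. We assume throughout:

**(H1)** $K_tP\subset P$ for all $t\in T$;

**(H2)** deviations of different agents commute.

The parameter is the vector of *payoffs* $u=(u_1,\dots,u_m)\in\Theta=(\mathbb R^n)^m$. For $t\in T_i$ put $h_t(u,x)=u_i'(x-K_tx)$. The *feasible set mapping* of this *incentive system* is

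$$\mathcal F(u)=\{x\in P:\ h_t(u,x)\ge 0,\ t\in T\}. \tag{1}$$

Our aim is to determine the payoffs at which $\mathcal F$ is continuous.

**Continuity notions and notation.** The mapping $\mathcal F$ is *lower semicontinuous* (lsc) at $u$ if every open set that meets $\mathcal F(u)$ also meets $\mathcal F(w)$ for all $w$ near $u$. Following [3], it is *lower hemicontinuous* at $u$ if its restriction to each line through $u$ is lsc at $u$. It is *Lipschitz around* $u$ if it is Lipschitz for the Hausdorff distance on some neighborhood of $u$. Upper semicontinuity always holds, since the graph is closed and $P$ is compact.

The set of *binding indices* at $u$ is

$$B(u)=\{t\in T:\ h_t(u,x)=0\ \text{for all }x\in\mathcal F(u)\}.$$

To each $B\subset T$ we attach a number that does not involve the payoffs,

$$\rho(B)=\dim\Big\{x\in P:\ \sum_{t\in B}(K_tx-x)=0\Big\}.$$

We write $\Delta(Z)$ for the set of probability vectors on a finite set $Z$.

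**Coordination mechanisms.** In the model of Myerson [10], a principal has a finite set $D$ of decisions. Agent $i$ has a finite set $S_i$ of types and a finite set $A_i$ of actions. Put $S=\prod S_i$ and $A=\prod A_i$. A plan $x\in P=\Delta(D\times A)^S$ assigns to each profile of reported types a lottery over decisions and privately recommended actions.

An index $t=(i,s,r,\delta)$, with $s,r\in S_i$ and $\delta:A_i\to A_i$, means that type $s$ of agent $i$ reports $r$ and then plays $\delta(a)$ when told to play $a$. Write

$$\mathbb R^n=\mathbb R^D\otimes V_1\otimes\dots\otimes V_m,\qquad V_i=\mathbb R^{S_i\times A_i}.$$

Then $K_t$ acts on the factor $V_i$ alone, by

$$(K_tz)(s,b)=\sum_{a:\,\delta(a)=b}z(r,a),\qquad (K_tz)(\tilde s,b)=z(\tilde s,b)\quad(\tilde s\ne s). \tag{2}$$

Both (H1) and (H2) hold. The entries of $u_i$ are utilities multiplied by the prior probabilities of the type profiles, which we take to be positive. Thus $\mathcal F(u)$ is the set of incentive compatible mechanisms. For $|D|=1$ it is the set of communication equilibria [7].

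**Bayes correlated equilibria.** Let $\Omega$ be a finite set of states, each of positive probability. Player $i$ has a finite action set $A_i$ and a partition $S_i$ of $\Omega$ into types. The mediator observes the state, so $P=\Delta(A)^\Omega$.

For $t=(i,s,a,b)$, with $s\in S_i$ and $a\neq b$ in $A_i$, the map $K_t$ moves the mass of $(\omega,a,a_{-i})$ to $(\omega,b,a_{-i})$, for all $\omega\in s$ and all $a_{-i}$. Again (H1) and (H2) hold. With the prior absorbed into $u$, the set $\mathcal F(u)$ consists of the Bayes correlated equilibria [2]. For $|\Omega|=1$ these are the correlated equilibria of Aumann [1].

**Earlier work.** Daniilidis, Goberna, López and Lucchetti [3] studied the stability of linear systems whose consistency is known in advance. When all the data are perturbed, they showed that the feasible set mapping is lsc relative to its domain exactly when there is a strong Slater point or the solution is unique. They pointed to games as a natural field of application.

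Their results do not decide the question for (1), because one payoff entry occurs in many inequalities and the coefficients cannot be perturbed independently. Classical sufficient conditions, such as the rank condition of Dantzig, Folkman and Shapiro [4], involve the neighboring systems as well as the nominal one.

In game theory, the existing results concern uniqueness or generic payoffs. Viossat [15] proved that the games with a unique correlated equilibrium form an open set. Draisma, Hoyer and Portakal [6, Theorem 3.12] proved that, in a generic game where some correlated equilibrium uses every action, the equilibrium polytope is a point or is full-dimensional. For players without private information, Denti and Ravid [5, Theorem 2] proved that *separated* Bayes correlated equilibria are generically dense in the equilibrium set; separation is weaker than strictness.

We borrow two ideas. The first is Myerson's dual reduction [11, 12], which reads multipliers as random deviations and looks at the plans that they leave invariant. The second is the dimension count by which Rudov, Sandomirskiy and Yariv [14] show that a regular Nash equilibrium with three or more randomizing players is not an extreme correlated equilibrium.

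**Structure and scope of this work.** Section 2 shows that the dimension of the set of plans fixed by a mixture of deviations depends only on which deviations occur in it. Section 3 contains the main result: for every incentive system and every $u$,

$$\mathcal F\text{ is lsc at }u\iff \dim\mathcal F(u)=\rho(B(u))\iff\mathcal F\text{ is Lipschitz around }u.$$

Section 4 shows that, for coordination mechanisms with $|D|\ge3$, these conditions amount to the existence of a strict mechanism. The bound $3$ is sharp. Section 5 shows that, for Bayes correlated equilibria, they amount to an alternative between strictness and uniqueness that holds type by type.

All the systems considered are finite, and every entry of $u$ may be perturbed. In particular, a perturbed utility may depend on the types of the other agents. The necessity and genericity statements refer to this parameter space, and not to subclasses such as private values.

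## 2 Mixing the deviations

For $\alpha\in\mathbb R^T_+$ put

$$Q^\alpha=\sum_{t\in T}\alpha_t(K_t-I),\qquad K^\alpha=I+\frac{Q^\alpha}{1+\sum_t\alpha_t},\qquad Y^\alpha=\{x\in X:\ Q^\alpha x=0\}.$$

The map $K^\alpha$ is a convex combination, with positive weights, of $I$ and the $K_t$ with $t\in\operatorname{supp}\alpha$. It maps $P$ into $P$, so its powers are bounded. By the mean ergodic theorem, their Cesàro means converge to the projection $E^\alpha$ of $X$ onto $Y^\alpha$ along $Q^\alpha X$. Hence $E^\alpha P=P\cap Y^\alpha$, and this nonempty polytope spans $Y^\alpha$.

We denote by $Q_i^\alpha$, $K_i^\alpha$ and $E_i^\alpha$ the maps obtained in the same way after setting the weights outside $T_i$ to zero. For $B\subset T$, let $\mathcal S_B$ be the closed convex hull of $I$ and all finite products of the $K_t$, $t\in B$.

**Lemma 2.1 (Fixed points of mixtures).** *Let $\alpha,\beta\in\mathbb R^T_+$ have the same support $B$. Then:*

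*(i) $E^\alpha WE^\alpha=E^\alpha$ for all $W\in\mathcal S_B$.*

*(ii) $\dim Y^\alpha=\dim Y^\beta=\rho(B)+1$.*

*(iii) A linear form that is nonnegative on $P$ and vanishes on $Y^\alpha$ also vanishes on $Y^\beta$.*

*(iv) $Y^\alpha=\{x\in X:\ Q_i^\alpha x=0,\ i=1,\dots,m\}$.*

**Proof.** (i) It suffices to consider a product $W$ of $k$ deviations with indices in $B$. Expanding $(K^\alpha)^k$ gives

$$(K^\alpha)^k=cW+(1-c)\widetilde W,\qquad 0<c<1,\quad \widetilde WP\subset P. \tag{3}$$

Let $y$ be a vertex of $P\cap Y^\alpha$. Then $y=cE^\alpha Wy+(1-c)E^\alpha\widetilde Wy$, and both $E^\alpha Wy$ and $E^\alpha\widetilde Wy$ lie in $P\cap Y^\alpha$. Therefore $E^\alpha Wy=y$. The vertices span $Y^\alpha$, so (i) follows.

(ii) Since $E^\beta\in\mathcal S_B$, part (i) shows that $E^\beta$ maps $Y^\alpha$ injectively into $Y^\beta$. By symmetry the dimensions agree, and so $E^\beta Y^\alpha=Y^\beta$. Their common value is found by taking the indicator vector of $B$ as the weight.

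(iii) Let $g$ be such a form and let $y\in P\cap Y^\alpha$. By (3), $0=g(y)\ge c\,g(Wy)\ge0$ for every product $W$. Hence $g(Wy)=0$ for all $W\in\mathcal S_B$, and $g$ vanishes on $E^\beta Y^\alpha=Y^\beta$.

(iv) By (H2), $K_i^\alpha$ commutes with $Q^\alpha=\sum_jQ_j^\alpha$, and hence with $E^\alpha$. Thus $K_i^\alpha E^\alpha=E^\alpha K_i^\alpha E^\alpha=E^\alpha$ by (i). This gives one inclusion, and the other is obvious. $\square$

Consider the linear form

$$\varphi_{u,\alpha}(x)=\sum_{i=1}^m u_i'Q_i^\alpha x=-\sum_{t\in T}\alpha_th_t(u,x). \tag{4}$$

It is nonpositive on $\mathcal F(u)$, and it vanishes on $Y^\alpha$ by Lemma 2.1(iv). The next proof is the existence argument of Hart and Schmeidler [9] and of Nau and McCardle [13].

**Lemma 2.2 (Domain of $\mathcal F$).** *The set $\mathcal F(u)$ is nonempty for every $u\in\Theta$.*

**Proof.** Otherwise the polytope $\{(h_t(u,x))_{t\in T}:x\in P\}$ can be strictly separated from $\mathbb R^T_+$. This yields $\alpha\geq0$ with $\varphi_{u,\alpha}>0$ on $P$, which is impossible because $P$ meets $Y^\alpha$. $\square$

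As in [11], we call $\alpha\in\mathbb R^T_+$ a *dual vector* at $u$ if $\varphi_{u,\alpha}\ge0$ on $P$. The following proof combines a monotonicity argument from dual reduction with Lemma 2.1(i).

**Lemma 2.3 (Dual vectors).** *Let $\alpha$ be a dual vector at $u$, with support $B$. Then $\varphi_{u,\alpha}$ and the forms $h_t(u,\cdot)$, $t\in B$, vanish both on $\mathcal F(u)$ and on $Y^\alpha$.*

**Proof.** The assertion about $\mathcal F(u)$ is immediate from (4). Let $y\in P\cap Y^\alpha$ and $t\in B\cap T_i$, and put $z_k=(K_i^\alpha)^kK_ty\in P$. By (H2) and Lemma 2.1(iv), $Q_j^\alpha z_k=0$ for $j\neq i$. Therefore

$$0\le\varphi_{u,\alpha}(z_k)=u_i'Q_i^\alpha z_k,$$

which says that the sequence $u_i'z_k$ is nondecreasing. Taking Cesàro means, and using $y=E_i^\alpha y$ and Lemma 2.1(i), we get

$$u_i'K_ty\le u_i'E_i^\alpha K_tE_i^\alpha y=u_i'y.$$

So $h_t(u,y)\ge0$ for all $t\in B$. Since $\varphi_{u,\alpha}(y)=0$, all these numbers are zero by (4). Finally, $P\cap Y^\alpha$ spans $Y^\alpha$. $\square$

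## 3 Perturbing the payoffs of an incentive system

Fix finitely many linear forms $g_j$ such that $\operatorname{cone}P=\{x\in X: g_j(x)\ge0\text{ for all }j\}$. In the two models of the introduction we take the coordinate functions. Given $u$, let $B=B(u)$, and let $J$ index those $g_j$ that vanish on $\mathcal F(u)$. Put

$$G=\{x\in X:\ g_j(x)=0,\ j\in J\},\qquad L=\{x\in G:\ h_t(u,x)=0,\ t\in B\}. \tag{5}$$

By averaging, some $\hat x\in\mathcal F(u)$ satisfies strictly every inequality indexed outside $B$ and $J$. Hence $L=\operatorname{span}\mathcal F(u)$.

By Farkas' lemma, the negative of each form indexed by $B$ or $J$ is a nonnegative combination of the forms that define $\operatorname{cone}\mathcal F(u)$. Evaluation at $\hat x$ shows that only forms indexed by $B$ or $J$ occur in it. Adding these relations, we obtain $\alpha\in\mathbb R_+^T$ such that

$$\operatorname{supp}\alpha=B,\qquad \varphi_{u,\alpha}=\sum_{j\in J}\gamma_jg_j\ \text{ on }X,\qquad\gamma_j>0. \tag{6}$$

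We call such an $\alpha$ a *full dual vector* at $u$.

**Proposition 3.1 (Lower bound for the dimension).** *If $\alpha$ is a full dual vector at $u$, then $Y^\alpha\subset L$. Consequently $\dim\mathcal F(u)\ge\rho(B(u))$, with equality if and only if $Y^\alpha=L$.*

**Proof.** The form $\varphi_{u,\alpha}$ vanishes on $P\cap Y^\alpha$, so (6) gives $Y^\alpha\subset G$. Now apply Lemmas 2.3 and 2.1(ii). $\square$

**Theorem 3.2 (Basic equivalences).** *Assume (H1) and (H2), and let $u\in\Theta$. The following are equivalent:*

*(i) $\mathcal F$ is lsc at $u$.*

*(ii) $\mathcal F$ is lower hemicontinuous at $u$.*

*(iii) $\mathcal F(u)\subset Y^\beta$ for some $\beta\in\mathbb R^T_+$ with support $B(u)$.*

*(iv) $\dim\mathcal F(u)=\rho(B(u))$.*

*(v) $\mathcal F$ is Lipschitz around $u$.*

*If these conditions hold, then $B(\cdot)$ and $\dim\mathcal F(\cdot)$ are constant near $u$. If they fail, then lower semicontinuity already fails under perturbations of a single entry of $u$.*

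**Proof.** Let $\alpha$ be a full dual vector at $u$. The implications (v)$\Rightarrow$(i)$\Rightarrow$(ii) are clear. The implication (iii)$\Rightarrow$(iv) follows from Lemma 2.1(ii) and Proposition 3.1.

(ii)$\Rightarrow$(iii) Suppose that some $\bar x\in\mathcal F(u)$ is not in $Y^\alpha$. Then $Q_i^\alpha\bar x\ne0$ for some $i$. Choose a signed coordinate vector $v_i$ with $v_i'Q_i^\alpha\bar x>0$, and set $v_j=0$ for $j\ne i$. For $\varepsilon>0$ and $x\in\mathcal F(u+\varepsilon v)$,

$$0\ge\varphi_{u+\varepsilon v,\alpha}(x)=\varphi_{u,\alpha}(x)+\varepsilon v_i'Q_i^\alpha x\ge\varepsilon v_i'Q_i^\alpha x.$$

The open half-space $\{x\in X:v_i'Q_i^\alpha x>0\}$ therefore contains $\bar x$ and misses every $\mathcal F(u+\varepsilon v)$. This proves the implication, and also the last assertion of the theorem.

(iv)$\Rightarrow$(v) We have $L=Y^\alpha$. Choose a subspace $N$ with $G=L\oplus N$. In what follows, $w$ ranges over a sufficiently small closed ball around $u$.

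*Step 1: moving the multipliers.* By (5), the restrictions to $N$ of the forms $h_t(u,\cdot)$, $t\in B$, span the dual space $N^*$. The same is then true at $w$. So the linear map

$$\mathbb R^B\to N^*,\qquad\beta\mapsto\sum_{t\in B}\beta_th_t(w,\cdot)|_N$$

is onto, and its kernel depends smoothly on $w$. For $w=u$ the kernel contains $\alpha$, by (6). Let $\alpha(w)$ be the orthogonal projection of $\alpha$ onto the kernel. Then $\alpha(w)$ is smooth in $w$ and positive on $B$. We extend it by zero outside $B$.

Put $L(w)=Y^{\alpha(w)}$. By Lemma 2.1(ii) and (iii), $L(w)$ is a subspace of $G$ with the same dimension as $L$. Thus $Q^{\alpha(w)}$ has constant rank, and the orthogonal projection $\Pi(w)$ of $X$ onto $L(w)$ is smooth in $w$. In particular,

$$G=L(w)\oplus N.$$

*Step 2: relation (6) persists.* The form $\varphi_{w,\alpha(w)}$ vanishes on $N$ by construction, and on $L(w)$ by Lemma 2.1(iv). It therefore vanishes on $G$, and so lies in the span of the $g_j$, $j\in J$. As it is close to $\varphi_{u,\alpha}$, its coefficients can be chosen close to the $\gamma_j$, and hence positive. So $\alpha(w)$ is a dual vector at $w$.

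Lemma 2.3 now shows that both $\mathcal F(w)$ and $L(w)$ are contained in

$$\{x\in G:\ h_t(w,x)=0,\ t\in B\}.$$

This subspace meets $N$ only at $0$, so it equals $L(w)$. Consequently

$$\mathcal F(w)=\{x\in L(w):\ e'x=1,\ \ h_t(w,x)\ge0\ (t\notin B),\ \ g_j(x)\ge0\ (j\notin J)\}. \tag{7}$$

*Step 3: the estimate.* The point $\hat x(w)=\Pi(w)\hat x/e'\Pi(w)\hat x$ satisfies the inequalities in (7) with a slack of at least some $\eta>0$, independent of $w$. Hence $B(w)=B$ and $\operatorname{span}\mathcal F(w)=L(w)$.

Take $w^1,w^2$ in the ball, let $\delta=\|w^1-w^2\|$, and let $x\in\mathcal F(w^1)$. The point

$$z=\Pi(w^2)x+\big(1-e'\Pi(w^2)x\big)\hat x(w^2)$$

lies in $L(w^2)$ and has $e'z=1$. Since $\Pi(w^1)x=x$ and $P$ is bounded, there is a constant $c$, independent of $w^1,w^2,x$, such that $\|z-x\|\le c\delta$ and $z$ violates the inequalities in (7) at $w^2$ by at most $c\delta$. With $\lambda=c\delta/(\eta+c\delta)$, the point $(1-\lambda)z+\lambda\hat x(w^2)$ belongs to $\mathcal F(w^2)$. Its distance from $x$ is at most a constant times $\delta$. $\square$

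Condition (iii) generalizes the Slater condition. It allows binding deviations, provided that some mixture of all of them changes no feasible plan.

**Corollary 3.3 (The set of continuity points).** *Assume (H1) and (H2).*

*(i) The payoffs at which $\mathcal F$ is lsc form an open dense set whose complement has measure zero.*

*(ii) The payoffs at which $\mathcal F(u)$ is a singleton form an open set.*

*(iii) Given rational data consisting of an inequality description of $P$, the list of the matrices $K_t$, and $u$, lower semicontinuity at $u$ can be decided in polynomial time.*

**Proof.** (i) The set is open by Theorem 3.2(v). By Fort's theorem [8], an upper semicontinuous map with nonempty compact values, from a complete metric space to a metric space, is lsc on a dense set. Our set is also semialgebraic, by the Tarski–Seidenberg theorem. Its complement is thus semialgebraic with empty interior, and so has measure zero.

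(ii) Upper semicontinuity and Lemma 2.2 imply that $\mathcal F$ is lsc wherever it is single-valued, as in [3, Lemma 2.1]. The dimension is then locally constant by Theorem 3.2.

(iii) One linear program per inequality determines $B$ and $J$. Both sides of Theorem 3.2(iv) are then obtained by rank computations. $\square$

For correlated equilibria, part (ii) is the theorem of Viossat [15].

**Example 3.4 (Slater point or singleton).** Let $x_0$ be a relative interior point of $P$, and give each agent the single deviation $x\mapsto(e'x)x_0$. The constraints become $u_i'(x-x_0)\ge0$. Here $\rho(\emptyset)=\dim P$, and $\rho(B)=0$ for $B\ne\emptyset$. So $\mathcal F$ is lsc at $u$ if and only if there is a Slater point or $\mathcal F(u)=\{x_0\}$. This is the alternative of [3, Proposition 4.12] for homogeneous systems.

**Example 3.5 (Constant dimension is not sufficient).** Let $P=\Delta(\{1,2\})$, with one agent whose only deviation exchanges the two coordinates. Then $\mathcal F(u)$ is $P$ if the two payoffs are equal, and one half of $P$ otherwise. Its dimension is always $1$, but $\mathcal F$ is not lsc at $0$.

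## 4 Perturbing a principal–agent problem

In this section $\mathcal F(u)$ is the set of incentive compatible coordination mechanisms. A pair $(s,a)\in S_i\times A_i$ is *usable* if some $x\in\mathcal F(u)$ recommends $a$ to agent $i$ with positive probability at some profile where $i$ reports $s$.

A deviation $(i,s,r,\delta)$ is *idle* if $r=s$ and $\delta(a)=a$ whenever $(s,a)$ is usable. Idle deviations fix every point of $\mathcal F(u)$. A mechanism $x\in\mathcal F(u)$ is *strict* if $h_t(u,x)>0$ for every $t$ that is not idle. Under a strict mechanism, every lie and every disobedience entails a loss.

**Theorem 4.1 (Three or more decisions).** *Let $|D|\ge3$. Then $\mathcal F$ is lsc at $u$ if and only if $\mathcal F(u)$ contains a strict mechanism. Consequently, for all $u$ in an open set of full measure, the strict mechanisms are dense in $\mathcal F(u)$.*

**Proof.** If a strict mechanism exists, all binding deviations are idle, and Theorem 3.2(iii) holds. The last assertion follows from the equivalence, Corollary 3.3(i) and convexity.

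Assume now that $\mathcal F$ is lsc at $u$. Let $\alpha$ be a full dual vector, so that $L=Y^\alpha$. We must show that every $t\in B$ is idle. We write $Q_i$ and $E_i$ for $Q_i^\alpha$ and $E_i^\alpha$, and put $B_i=B\cap T_i$.

*Step 1: passing to the factors.* Since $|D|\ge3$, there is a two-dimensional space $H\subset\mathbb R^D$ of vectors with zero sum. We have $H\otimes V_1\otimes\dots\otimes V_m\subset X$. The Cesàro means defining $E_i$ therefore converge on $V_i$ itself, to a nonnegative matrix, and $E_iK_tE_i=E_i$ holds on $V_i$ for $t\in B_i$. We use the same symbol for a map on $V_i$ and for its action on the tensor product.

Let $Y_i=E_iV_i$ and $y_i=E_i\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Let $U_i$ be the support of $y_i$, and put $G_i=\mathbb R^{U_i}$. As $E_i$ is nonnegative, $Y_i\subset G_i$. Every $x\in\mathcal F(u)$ satisfies $E_ix=x$. Hence $Y_i\neq\{0\}$, and $U_i$ contains all usable pairs.

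For $t\in B_i$ we have $y_i=K_i^\alpha y_i\ge cK_ty_i$ with some $c>0$, so $K_tG_i\subset G_i$. It follows that

$$G_i=Y_i\oplus R_i,\qquad R_i=Q_iG_i=G_i\cap\ker E_i.$$

Put $p_i=\dim Y_i\ge1$, $r_i=\dim R_i$ and $p_{-i}=\prod_{j\ne i}p_j$.

Let $Z=H\otimes G_1\otimes\dots\otimes G_m$. If a coordinate function is not identically zero on $Z$, it is nonzero at some vector $\xi\otimes y_1\otimes\dots\otimes y_m$ with $\xi\in H$. Such vectors belong to $Y^\alpha=L$. Hence $Z\subset G$, and (5) together with Lemma 2.1(iv) gives

$$\{z\in Z:\ h_t(u,z)=0,\ t\in B\}=H\otimes Y_1\otimes\dots\otimes Y_m. \tag{8}$$

*Step 2: the span of the binding deviations.* Let $\mathcal M_i$ be the span of the maps $(K_t-I)|_{G_i}$, $t\in B_i$. Each $M\in\mathcal M_i$ maps $Y_i$ into $R_i$, because $E_iME_i=0$. We claim that

$$\dim\{E_iM:\ M\in\mathcal M_i\}\le r_i. \tag{9}$$

On $G_i$, the nonnegative matrix $K_i^\alpha$ fixes the positive vector $y_i$, so it is diagonally similar to a stochastic matrix. Its left fixed vectors therefore have a basis $\ell_1,\dots,\ell_{p_i}$ of nonnegative row vectors with disjoint supports $C_1,\dots,C_{p_i}\subset U_i$. Their common kernel is $R_i$, so $E_iM$ is determined by the row vectors $\ell_kM$.

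For $t\in B_i$ we have $\ell_k\ge c\,\ell_kK_t$. Thus $\ell_kM$ is supported in $C_k$. Moreover $\ell_kMy_i=0$, since $My_i\in R_i$. So $\ell_kM$ ranges over a space of dimension at most $|C_k|-1$. As $\sum_k(|C_k|-1)\le|U_i|-p_i=r_i$, this proves (9).

Since $(I-E_i)M$ maps $G_i$ into $R_i$, we also obtain

$$\dim\mathcal M_i\le r_i(p_i+r_i)+r_i. \tag{10}$$

*Step 3: a first count.* Let $Z_i\subset Z$ be the tensor product of $H$, $R_i$ and the $Y_j$ with $j\neq i$. Its dimension is $2r_ip_{-i}$. By (8), the forms $h_t(u,\cdot)$, $t\in B$, span its dual.

For $j\ne i$ and $M\in\mathcal M_j$, the restriction of $u_j'M$ to $Z_i$ depends only on $M|_{Y_j}:Y_j\to R_j$. So agent $j$ contributes at most $r_jp_j$ independent forms.

For agent $i$, recall that $\varphi_{u,\alpha}$ vanishes on $G$. On $Z_i$ it equals $u_i'Q_i$, and $Q_iZ_i=Z_i$. Hence $u_i$ is orthogonal to $Z_i$. For $z\in Z_i$ and $M\in\mathcal M_i$ we have $(I-E_i)Mz\in Z_i$, so $u_i'Mz=u_i'E_iMz$. By (9), agent $i$ contributes at most $r_i$ independent forms. Thus

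$$2r_ip_{-i}\le r_i+\sum_{j\ne i}r_jp_j\le p_{-i}\Big(r_i+\sum_{j\ne i}r_j\Big),$$

and therefore

$$r_i\le\sum_{j\ne i}r_j\qquad\text{for all }i. \tag{11}$$

*Step 4: a second count.* Suppose that some $r_i$ is positive. The span of the forms $h_t(u,\cdot)|_Z$, $t\in B$, is the image of the linear map

$$\mathcal M_1\times\dots\times\mathcal M_m\to Z^*,\qquad(M_i)\mapsto\sum_iu_i'M_i.$$

Its kernel contains the nonzero element $(Q_i|_{G_i})_i$. By (8) and (10),

$$2\Big(\prod_i(p_i+r_i)-\prod_ip_i\Big)<\sum_ir_i^2+\sum_ir_i(p_i+1). \tag{12}$$

The left-hand side is at least $2\sum_{i<j}r_ir_j+2\sum_ir_ip_{-i}$. By (11), $2\sum_{i<j}r_ir_j\ge\sum_ir_i^2$.

Number the agents so that $p_1$ is largest. For $i\ne1$ we have $2p_{-i}\ge2p_1\ge(p_i+1)+(p_1-1)$. Using (11) again,

$$2\sum_ir_ip_{-i}\ge2r_1+\sum_{i\ne1}r_i(p_i+1)+(p_1-1)r_1=\sum_ir_i(p_i+1).$$

These two estimates contradict (12).

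Hence all $r_i$ are zero. By (10), $K_t$ is the identity on $G_i$ for every $t=(i,s,r,\delta)\in B$. Apply (2) to the coordinate vector of a usable pair $(s,a)$; at least one such pair exists. We get $r=s$ and $\delta(a)=a$. So $t$ is idle. $\square$

The next example shows that the assumption on $D$ cannot be weakened. It also shows that Theorem 3.2 covers stable systems with neither strictness nor uniqueness.

**Example 4.2 (Two decisions).** Take two decisions and one agent with a single action and three types. Types 1 and 2 strictly prefer the first decision, and type 3 strictly prefers the second. Let $x_s$ be the probability of the first decision after the report $s$. On this open set of payoffs,

$$\mathcal F(u)=\{x\in[0,1]^3:\ x_1=x_2\ge x_3\}.$$

The mapping is locally constant, but type 1 never loses by reporting 2. Here $\dim\mathcal F(u)=\rho(B(u))=2$.

## 5 Perturbing a game with an informed mediator

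In this section $\mathcal F(u)$ is the set of Bayes correlated equilibria. An action $a$ is *usable* by a type $s\in S_i$ if some $x\in\mathcal F(u)$ recommends it to player $i$ with positive probability in some state of $s$. The type is *strict* if some $x\in\mathcal F(u)$ satisfies $h_{(i,s,a,b)}(u,x)>0$ for all usable $a$ and all $b\neq a$.

If all types are strict, averaging gives one equilibrium with this property for all of them. We call it a *strict equilibrium with maximal support*.

**Theorem 5.1 (Strictness or uniqueness, type by type).** *The mapping $\mathcal F$ is lsc at $u$ if and only if every type that is not strict consists of a single state $\omega$ at which $x(\cdot\mid\omega)$ is the same for all $x\in\mathcal F(u)$. In that case exactly two players randomize at each such $\omega$, and $\{\omega\}$ is a type of both.*

**Proof.** Let $\alpha$ be a full dual vector at $u$.

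*Sufficiency.* Let $x\in\mathcal F(u)$ and $y=E^\alpha x$. By Proposition 3.1, $y$ lies in the affine hull of $\mathcal F(u)$. Fix a player $i$ and a state $\omega$, and note that $Q_i^\alpha$ acts state by state.

If the type of $i$ at $\omega$ is strict, its binding deviations move only unusable actions, so $Q_i^\alpha x$ vanishes in state $\omega$. Otherwise $x$ and $y$ agree in state $\omega$, and the same conclusion follows from $Q_i^\alpha y=0$. Thus $x\in Y^\alpha$, and Theorem 3.2 applies.

*Necessity.* Now $L=Y^\alpha$. For each type $s\in S_i$, the numbers $\alpha_{(i,s,a,b)}$ are the transition rates of a Markov chain on $A_i$. We call its closed communicating classes the *blocks* of that type, and denote by $\sigma_C$ the stationary law of a block $C$.

A *box* is a set $c=\{\omega\}\times C_1\times\dots\times C_m$, where $C_i$ is a block of the type of $i$ at $\omega$. Let $\sigma_c$ be the product of the $\sigma_{C_i}$, placed on $c$. By Lemma 2.1(iv),

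$$L=X\cap\operatorname{span}\{\sigma_c:\ c\text{ a box}\}.$$

Choosing one box in each state shows that every box lies in the support of an element of $L$. Hence $G$ consists of the vectors of $X$ that are supported on the union of the boxes, and the usable actions are the members of blocks.

A binding deviation that starts in a block stays in it. So a type that is not strict has a block with at least two elements. Moreover, (5) gives the following property.

**(∗)** *If $z$ is supported on the union of the boxes, has sum zero on each box, and satisfies $h_{(i,s,a,b)}(u,z)=0$ whenever $a$ and $b$ lie in one block of $s$, then $z=0$.*

Indeed, such a $z$ lies in $L$, so on each box $c$ it is a multiple of $\sigma_c$.

*Step 1: indifference in a box.* Fix a box $c$ and put $d_i=|C_i|-1$. For $\zeta\in\mathbb R^{C_i}$, let $[c,i,\zeta]$ be obtained from $\sigma_c$ by replacing the factor $\sigma_{C_i}$ with $\zeta$.

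Formula (4) defines $\varphi_{u,\alpha}$ on all of $\mathbb R^n$. It vanishes at $\sigma_c$, and also at the zero-sum vectors supported on $c$, since these lie in $G$. It therefore vanishes at every vector supported on $c$. In particular,

$$u_i'Q_i^\alpha[c,i,\zeta]=0\qquad\text{for all }\zeta\in\mathbb R^{C_i}.$$

The generator of an irreducible chain maps onto the zero-sum vectors. So, in the state of $c$, player $i$ is indifferent among the actions of $C_i$ when each other player $j$ uses $\sigma_{C_j}$.

It follows that $[c,i,\zeta]$ satisfies all the equations of player $i$ in (∗). For $j\neq i$, the equations of player $j$ at this vector read

$$\sigma_{C_j}(a)\big(\psi(a)-\psi(b)\big)=0,\qquad a,b\in C_j, \tag{13}$$

where $\psi\in\mathbb R^{C_j}$ depends linearly on $\zeta$. They impose at most $d_j$ conditions.

*Step 2: at most two players randomize in a box.* This count follows the idea of [14]. Apply (∗) first to the vectors $[c,i,\zeta]$ with $\zeta$ of sum zero, and then to all zero-sum vectors supported on $c$. We obtain

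$$d_i\le\sum_{j\ne i}d_j,\qquad\prod_i(1+d_i)-1\le\sum_id_i(1+d_i). \tag{14}$$

Suppose that the nonzero $d_i$ are $d_1\le\dots\le d_k$, with $k\ge3$. Then

$$d_k^2\le d_k\sum_{j<k}d_j,\qquad d_j^2\le d_jd_{k-1}\quad(j\le k-2),\qquad d_{k-1}^2\le d_1d_{k-1}d_k.$$

The first inequality is strict if $d_k=d_{k-1}$, and the last is strict otherwise. The products on the right are distinct terms of degree at least two in the expansion of $\prod_i(1+d_i)$. Adding the inequalities contradicts the second part of (14). By the first part, either all $d_i$ vanish, or exactly two are nonzero and these two are equal.

*Step 3: a block with several actions occurs in only one box.* Let $C$ be a block of a type $s\in S_i$, with $d=|C|-1\geq1$. Suppose that it occurs in two boxes $c$ and $\tilde c$, both with states in $s$. Let $j$ and $\tilde\jmath$ be the other randomizing players in these boxes. Consider

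$$z=[c,j,\zeta]+[\tilde c,\tilde\jmath,\tilde\zeta],$$

where $\zeta$ and $\tilde\zeta$ have sum zero. These vectors form a space of dimension $2d$.

By Steps 1 and 2, the only equations of (∗) that can fail at $z$ are those of the block $C$. They have the form (13), with the same factor $\sigma_C$ for both summands, and so impose at most $d$ conditions. There is thus a nonzero solution, contrary to (∗).

Hence $s$ is a single state $\omega$, and every player other than $i$ has just one block at $\omega$. Apply the same conclusion to the block of the second randomizing player. It shows that $\{\omega\}$ is a type of that player too, and that $i$ has just one block at $\omega$. There is therefore a single box $c$ at $\omega$, and every $x\in\mathcal F(u)$ equals $\sigma_c$ in that state. $\square$

**Corollary 5.2 (Complete and incomplete information).**

*(i) The correlated equilibrium mapping is lsc at a finite game if and only if the game has a unique correlated equilibrium or a strict correlated equilibrium with maximal support.*

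*(ii) Suppose that no singleton $\{\omega\}$ is a type of two different players. Then the Bayes correlated equilibrium mapping is lsc at $u$ if and only if there is a strict equilibrium with maximal support. For all $u$ in an open set of full measure, such equilibria are dense in $\mathcal F(u)$.*

**Proof.** Apply Theorem 5.1 and, for the last assertion, Corollary 3.3(i) and convexity. $\square$

In the strict case of (i), all blocks are singletons, so the polytope is full-dimensional in the simplex of usable action profiles. By Corollary 3.3(i), this gives the dichotomy of [6] on an open dense set of games. Part (ii) applies, in particular, to players without private information when $|\Omega|\ge2$. In that case it replaces separation by strictness in the density theorem of [5].

**Example 5.3 (Matching pennies).** This game has a unique correlated equilibrium, the uniform one, at which both players are indifferent. So $\mathcal F$ is Lipschitz around it.

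Now let it be played in two equally likely states, with the same payoffs in both and with uninformed players. The average over the states of any Bayes correlated equilibrium is a correlated equilibrium, and hence uniform. No type is strict, so $\mathcal F$ is not lsc. Nevertheless, by Corollary 5.2(ii), almost every perturbation of this two-state game has a strict equilibrium.
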